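# On Assessing Network Vulnerability by Ordered Ball Growing: Simple Proofs of Hardness and Approximation

Claude

*Autonomous unpublished manuscript*

***Abstract*—A β-disruptor of a directed network is a set of edges or vertices whose removal leaves at most a β fraction of the node pairs strongly connected. Dinh, Xuan, Thai, Pardalos and Znati gave pseudo-approximation algorithms with ratio $O(\log^{1.5} n)$ for edges and $O(\log n\log\log n)$ for vertices, using approximation theorems for directed cuts. We give a short, self-contained proof of a statement that implies both results. For any fixed $0\le\beta<\beta'\le 1$ and nonnegative costs, a β′-disruptor costing $O(\log n/(\beta'-\beta))$ times the optimal β-disruptor can be found in deterministic polynomial time. The algorithm solves one linear program and removes balls in a single pass, always centering the next ball at the remaining vertex of largest total distance. The only outside fact used is that linear programs can be solved in polynomial time. We do not recover the later $O(\sqrt{\log n})$ ratio obtained through semidefinite programming. We also give a short proof that the edge problem is NP-complete for every fixed rational $0<\beta<1$.**

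***Index Terms*—Network vulnerability, Pairwise connectivity, Region growing, Pseudo-approximation, Hardness.**

## 1 INTRODUCTION

A network is vulnerable if a few failures can stop many of its nodes from communicating. Dinh, Xuan, Thai, Pardalos and Znati [1] made this precise with the *β-disruptor* problem, which asks for the cheapest set of elements whose loss leaves at most a β fraction of all pairs connected. Their main results are *pseudo-approximations*: the output is a β′-disruptor for some $\beta'>\beta$, and its cost is compared with that of the best β-disruptor. For unit costs and fixed $\beta,\beta'$, they prove the ratio $O(\log^{1.5}n)$ for edges when $\beta'/4<\beta<\beta'$ [1, Theorem 4], and $O(\log n\log\log n)$ for vertices when $0<\beta<\beta'^2$ [1, Theorem 5].

The textbook approach to such a problem is region growing. One computes distances $d$ by linear programming and repeatedly cuts off a ball of small radius. In an undirected graph, the members of a ball are close to each other, so the linear program already treats them as almost connected. In a directed graph this fails, since a center can be close to many vertices that are far from one another.

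We show that choosing the centers in the right order repairs the argument. As an example, take the cycle $v_1\to\dots\to v_n\to v_1$, where the last edge has length 1 and all others have length 0. The ball of radius 0 around $v_1$ is the whole graph, and cutting it off achieves nothing. The ball of radius 0 around $v_n$ is a single vertex, and cutting it off removes the right edge. What distinguishes $v_n$ is that its *total distance* $\sum_z d(v_n,z)$ is largest. In general, a small ball around such a vertex has a small sum of internal distances (Lemma 3), and this is all that pairwise connectivity requires.

The contributions of this paper are the following:

- An elementary proof of an $O(\log n)$ pseudo-approximation for β-edge disruptor, for nonnegative costs and all fixed $0\le\beta<\beta'\le1$ (Theorem 2). This is the main result, and it implies [1, Theorem 4].
- The same guarantee for β-vertex disruptor, as a corollary (Theorem 3). It implies [1, Theorem 5].
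- An independent short proof that β-edge disruptor is NP-complete on connected undirected graphs with unit costs, for every fixed rational $0<\beta<1$ (Theorem 1).

### 1.1 Model and Definitions

Let $G=(V,E)$ be a directed graph without loops, with $n\ge2$ vertices and $m$ edges. Edges, or vertices, carry nonnegative rational costs $c$. For any weight function $f$ and set $X$, we write $f(X)$ for the total weight of $X$.

Two distinct vertices are *connected* if they lie in the same strongly connected component (SCC). The *pairwise connectivity* $\mathcal P(G)$ is the number of unordered connected pairs. For undirected graphs, ordinary components take the place of SCCs.

**Definition 1.** A set $D\subseteq E$ is a *β-edge disruptor* if $\mathcal P(G-D)\le\beta\binom n2$. A set $S\subseteq V$ is a *β-vertex disruptor* if $\mathcal P(G-S)\le\beta\binom n2$. The minimum costs of such sets are $\mathrm{OPT}_{\beta\text{-ED}}$ and $\mathrm{OPT}_{\beta\text{-VD}}$.

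We take $\beta$ and $\beta'$ to be rational. For the approximation results, fixed real parameters can be replaced by two rationals between them, which affects only the constant in the ratio.

### 1.2 Related Work

The edge algorithm of [1] builds a decomposition tree with the directed balanced cut algorithm of Agarwal, Charikar, Makarychev and Makarychev [2], and then runs a dynamic program on the tree. The vertex algorithm runs a binary search over calls to a separator algorithm based on spreading metrics [3]. Dinh and Thai [4] later obtained the better ratio $O(\sqrt{\log n})$, even for joint vertex and edge removal, by repeatedly removing sparse cuts.

Each of these proofs rests on a substantial cut approximation theorem. In particular, the $O(\sqrt{\log n})$ cut algorithms need semidefinite programming and the structure theorem of Arora, Rao and Vazirani [5]. One could substitute the $O(\log n)$ directed cut algorithm of Leighton and Rao [6]. The complete proof would then need region growing in both directions, a separate case for large balls, and an outer loop that solves a new relaxation for each cut. Our proof keeps only the basic region growing lemma, in one direction, and replaces the rest by Lemma 3.

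The region growing lemma (Lemma 4) is not new. It is due to Leighton and Rao [6] and Garg, Vazirani and Yannakakis [7], and we include its proof. Ventresca and Aleman [8] applied region growing to critical nodes in undirected graphs. In directed graphs, Kawarabayashi and Sidiropoulos [9] remove out-balls in a prescribed order, and Anand [10] uses a greedy form of region growing for cutwidth and related problems. Low-diameter decompositions of general directed graphs meet the obstacle described above and handle it by recursing inside the balls; see [11], [12]. We have not seen the ordering by total distance, or Lemma 3, in earlier work.

The vertex splitting in Section 4 is standard and is also used in [1]. The hardness proof in [1] starts from balanced cut and is written out for $\beta=1/2$. Ours starts from Clique and passes through the problem of keeping only disjoint cliques, known as cluster deletion [13].

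## 2 HARDNESS RESULTS

In this section graphs are simple and undirected, and all costs are 1. Nothing here is used later. Put $p=\lfloor\beta\binom n2\rfloor$.

**Lemma 1.** *$G$ has a β-edge disruptor of size at most $m-p$ if and only if it contains vertex-disjoint cliques with exactly $p$ edges in total.*

*Proof.* Such a disruptor leaves at least $p$ edges and at most $p$ connected pairs. Each remaining edge is a connected pair, so both counts equal $p$ and every component is a clique. Conversely, given the cliques, delete all other edges. ∎

**Theorem 1.** *For every fixed rational $0<\beta<1$, it is NP-complete to decide whether a connected undirected graph has a β-edge disruptor of at most a given size.*

*Proof.* Membership in NP is clear. We reduce from Clique, the NP-complete problem [14] of deciding whether a graph $H$ on $h$ vertices has a clique on $k$ vertices, where $1\le k\le h$. By adding isolated vertices, we may assume that $h$ is large in terms of β.

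Let $n=h^3$. Write $p=\binom g2+\binom a2+b$ with $b\ge0$, taking first $g$ and then $a$ as large as possible. Then $g=(\sqrt\beta+o(1))n$ and $b<a=O(\sqrt n)$.

Form $H'$ from $H$ by adding $g-k$ vertices adjacent to each other and to all of $H$. Thus $H'$ has a $g$-clique exactly when $H$ has a $k$-clique. Let $F$ be the disjoint union of an $a$-clique, $b$ single edges, and enough isolated vertices that $H'$ and $F$ have $n$ vertices together. This is possible because $\beta<1$. To obtain $G$, join one fixed vertex of $H'$ by a single edge to each component of $F$.

If $H'$ has a $g$-clique, then this clique and the components of $F$ have exactly $p$ edges in total.

Otherwise, consider any family of disjoint cliques in $G$. The joining edges are bridges with a common endpoint, so the family uses at most one of them. The cliques inside $H'$ have at most $g-1$ vertices each and at most $(g-1)+h$ vertices in total. By convexity, they have at most $\binom{g-1}2+\binom h2$ edges. The whole family therefore has at most
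$$1+\binom{g-1}2+\binom h2+\binom a2+b\;=\;p-g+2+\binom h2\;<\;p$$
edges. By Lemma 1, $G$ has a β-edge disruptor of size at most $m-p$ exactly when $H$ has a $k$-clique. ∎

## 3 APPROXIMATING β-EDGE DISRUPTOR USING ORDERED BALL GROWING

The algorithm has two steps. It computes directed distances by linear programming, and then partitions $V$ into balls.

### 3.1 Linear Relaxation

Introduce a variable $d(u,v)\ge0$ for each ordered pair of vertices, with $d(u,u)=0$. Minimize $\sum_{(u,v)\in E}c(u,v)\,d(u,v)$ subject to
$$d(u,z)\le d(u,v)+d(v,z)\qquad\text{for all }u,v,z,\tag{1}$$
$$d(u,v)+d(v,u)\le1\qquad\text{for all }u,v,\tag{2}$$
$$\sum_{\{u,v\}\subseteq V}\bigl(1-d(u,v)-d(v,u)\bigr)\le\beta\binom n2.\tag{3}$$
Sums over $\{u,v\}$ range over unordered pairs of distinct vertices. Let $L$ be the optimal value.

**Lemma 2.** *The program is feasible, and $L\le \mathrm{OPT}_{\beta\text{-ED}}$.*

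*Proof.* Let $D^*$ be an optimal disruptor, and order the SCCs of $G-D^*$ topologically. Set $d(u,v)=1$ if the SCC of $u$ comes strictly after that of $v$, and $d(u,v)=0$ otherwise. Then (1) and (2) hold, and the left side of (3) equals $\mathcal P(G-D^*)$. Every edge with $d(u,v)=1$ belongs to $D^*$. ∎

### 3.2 Algorithm

Fix an optimal solution $d$, and set
$$\rho=\frac{\beta'-\beta}2,\qquad \ell=\lceil\log_2 (2n)\rceil,\qquad \Delta=\frac{\rho}{\ell}.$$
Define the *total distance* and the *volume* of a vertex $u$ by
$$s(u)=\sum_{z\in V}d(u,z),\qquad \mu(u)=\frac Ln+\sum_{v:(u,v)\in E}c(u,v)\,d(u,v).$$
Both are computed once, in the whole graph, and $\mu(V)=2L$. For $B\subseteq U\subseteq V$, let $\delta_U(B)$ be the set of edges directed from $B$ to $U\setminus B$.

> **Algorithm 1.** Ordered ball growing
>
> **Input:** A directed graph $G$ with edge costs, and $0\le\beta<\beta'\le1$.
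>
> **Output:** A β′-edge disruptor $D$.
>
> 1. Solve the linear program. Set $U\leftarrow V$ and $D\leftarrow\emptyset$.
> 2. Choose $w\in U$ with the largest $s(w)$. Write $B_r=\{v\in U: d(w,v)\le r\}$.
> 3. Choose $r\in[0,\rho]$ with $c(\delta_U(B_r))\le 2\mu(B_r)/\Delta$.
> 4. Add $\delta_U(B_r)$ to $D$, and then remove $B_r$ from $U$.
> 5. If $U\neq\emptyset$, go to line 2. Otherwise return $D$.

The next lemma is the reason for the choice in line 2.

**Lemma 3.** *If $B$ is a ball removed by Algorithm 1 and $u\in B$, then $\sum_{z\in B}d(u,z)\le(n-1)\rho$.*

*Proof.* Let $w$ be the center of $B$. For $z\in V$ put
$$t(z)=\rho+d(u,z)-d(w,z).$$
Since $d(w,u)\le\rho$, inequality (1) gives $t(z)\ge0$ for every $z\in V$. For $z\in B$ we have $d(w,z)\le\rho$, so $t(z)\ge d(u,z)$. For the center, $t(w)=\rho+d(u,w)$. As $s(u)\le s(w)$ by line 2,
$$\rho+\sum_{z\in B}d(u,z)\;\le\;\sum_{z\in V}t(z)\;=\;n\rho+s(u)-s(w)\;\le\;n\rho.\qquad∎$$

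**Lemma 4** (Region growing [6], [7])**.** *The radius required in line 3 always exists.*

*Proof.* Some $i\in\{0,\dots,\ell-1\}$ satisfies $\mu(B_{(i+1)\Delta})\le2\mu(B_{i\Delta})$. Otherwise, since $w\in B_0$, we would have $\mu(B_\rho)>2^\ell L/n\ge 2L=\mu(V)$.

Draw $r$ uniformly from $[i\Delta,(i+1)\Delta]$. An edge $(u,v)$ lies in $\delta_U(B_r)$ only if $u\in B_{(i+1)\Delta}$ and $d(w,u)\le r<d(w,v)$. By (1), the latter event has probability at most $d(u,v)/\Delta$. The expected cost of $\delta_U(B_r)$ is thus at most $\mu(B_{(i+1)\Delta})/\Delta$. Hence some $r$ in this interval satisfies
$$c(\delta_U(B_r))\le 2\mu(B_{i\Delta})/\Delta\le2\mu(B_r)/\Delta.\qquad∎$$

**Theorem 2.** *For every directed graph with nonnegative edge costs and all $0\le\beta<\beta'\le1$, Algorithm 1 finds in deterministic polynomial time a β′-edge disruptor of cost at most*
$$\frac{8\lceil\log_2 (2n)\rceil}{\beta'-\beta}\;\mathrm{OPT}_{\beta\text{-ED}}.$$

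*Proof.* Each ball contains its center, so there are at most $n$ rounds and the balls partition $V$. Summing the inequality in line 3 gives
$$c(D)\le\frac{2\mu(V)}\Delta=\frac{8\ell L}{\beta'-\beta},$$
and the cost bound follows from Lemma 2.

In $G-D$ no edge leads from an earlier ball to a later one, so every SCC lies inside one ball. Summing over the balls $B$,
$$
\begin{aligned}
\mathcal P(G-D)\le\sum_B\binom{|B|}2
&=\sum_B\sum_{\{u,v\}\subseteq B}\bigl(1-d(u,v)-d(v,u)\bigr)+\sum_B\sum_{u\in B}\sum_{z\in B}d(u,z)\\
&\le\beta\binom n2+n(n-1)\rho\;=\;\beta'\binom n2 .
\end{aligned}
$$
Here the first sum is bounded by (2) and (3), and the second by Lemma 3.

*Time complexity:* The linear program has $O(n^2)$ variables and $O(n^3)$ constraints, and it is solved once. The ball $B_r$ changes only at the values $r=d(w,v)$, so line 3 needs to test at most $n$ radii. ∎

## 4 β-VERTEX DISRUPTOR

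Now let the costs be on the vertices. Construct $G'$ with two copies $v^-,v^+$ of each $v\in V$, an edge $(v^-,v^+)$ for each $v\in V$, and an edge $(u^+,v^-)$ for each $(u,v)\in E$. An edge of $G'$ *belongs to* $v$ if its head is $v^-$ or $v^+$, and it then has cost $c(v)$.

**Lemma 5.**

*(a) For $S\subseteq V$, the set $D=\{(v^-,v^+):v\in S\}$ satisfies $c(D)=c(S)$ and $\mathcal P(G'-D)\le4\mathcal P(G-S)+n$.*

*(b) For a set $D$ of edges of $G'$, the set $S$ of vertices to which they belong satisfies $c(S)\le c(D)$ and $4\mathcal P(G-S)\le\mathcal P(G'-D)$.*

*Proof.* The claims about cost are immediate.

(a) A closed walk of positive length that visits a copy of $v$ must use the edge $(v^-,v^+)$. So, for $u\ne v$, a closed walk in $G'-D$ through copies of $u$ and $v$ projects to a closed walk in $G-S$ through $u$ and $v$. Each connected pair of $G-S$ accounts for four pairs of copies, and there are $n$ further pairs $\{v^-,v^+\}$.

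(b) A closed walk in $G-S$ through $u\neq v$ lifts to a closed walk in $G'$ through all four of their copies. Its edges belong to vertices outside $S$, so it avoids $D$. ∎

**Theorem 3.** *Fix $0\le\beta<\beta'\le1$. For every directed graph with nonnegative vertex costs, one can find in deterministic polynomial time a β′-vertex disruptor of cost at most*
$$\frac{16\lceil\log_2 (4n)\rceil}{\beta'-\beta}\;\mathrm{OPT}_{\beta\text{-VD}}.$$

*Proof.* Let $\eta=(\beta'-\beta)/4$. If $n<1/\eta$, the graph has constant size and we search exhaustively. Otherwise put $N=\binom{2n}2=4\binom n2+n$. Since $N\ge n^2$, we have $n\le\eta N$.

By Lemma 5(a), some edge set of cost $\mathrm{OPT}_{\beta\text{-VD}}$ leaves at most $4\beta\binom n2+n\le(\beta+\eta)N$ connected pairs in $G'$. Apply Theorem 2 to $G'$ with parameters $\beta+\eta$ and $\beta'-\eta$, whose difference is $(\beta'-\beta)/2$. It returns a set $D$ within the stated cost bound. Lemma 5(b) then gives a set $S$ with $c(S)\le c(D)$ and
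$$4\mathcal P(G-S)\le(\beta'-\eta)N\le4\beta'\binom n2+n-\eta N\le4\beta'\binom n2.\qquad∎$$

Since $\beta<\beta'^2$ implies $\beta<\beta'$, this covers the whole range of [1, Theorem 5].

## 5 CONCLUSION

Both pseudo-approximation theorems of Dinh et al. follow from one linear program and one pass of region growing, once the centers are taken in decreasing order of total distance. For fixed $\beta<\beta'$, the argument improves their ratios to $O(\log n)$ and allows arbitrary nonnegative costs. It needs no decomposition tree, dynamic program, recursion or cut approximation subroutine. We do not know whether an equally direct argument can reach the $O(\sqrt{\log n})$ ratio of [4].

## REFERENCES

[1] T. N. Dinh, Y. Xuan, M. T. Thai, P. M. Pardalos, and T. Znati. On new approaches of assessing network vulnerability: Hardness and approximation. *IEEE/ACM Trans. Netw.*, 20(2), 2012.

[2] A. Agarwal, M. Charikar, K. Makarychev, and Y. Makarychev. $O(\sqrt{\log n})$ approximation algorithms for min UnCut, min 2CNF deletion, and directed cut problems. In *STOC*, 2005.

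[3] G. Even, J. Naor, S. Rao, and B. Schieber. Divide-and-conquer approximation algorithms via spreading metrics. *J. ACM*, 47(4), 2000.

[4] T. N. Dinh and M. T. Thai. Network under joint node and link attacks: Vulnerability assessment methods and analysis. *IEEE/ACM Trans. Netw.*, 23(3), 2015.

[5] S. Arora, S. Rao, and U. Vazirani. Expander flows, geometric embeddings and graph partitioning. *J. ACM*, 56(2), 2009.

[6] T. Leighton and S. Rao. Multicommodity max-flow min-cut theorems and their use in designing approximation algorithms. *J. ACM*, 46(6), 1999.

[7] N. Garg, V. V. Vazirani, and M. Yannakakis. Approximate max-flow min-(multi)cut theorems and their applications. *SIAM J. Comput.*, 25(2), 1996.

[8] M. Ventresca and D. M. Aleman. A region growing algorithm for detecting critical nodes. In *COCOA*, 2014.

[9] K. Kawarabayashi and A. Sidiropoulos. Embeddings of planar quasimetrics into directed $\ell_1$ and polylogarithmic approximation for directed sparsest-cut. arXiv:2111.07974, 2021.

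[10] A. Anand. Greedy region growing: Improved approximations for cutwidth, pathwidth, flow-expander decomposition, and more. arXiv:2610.17237, 2026.

[11] J. Li. Simpler and faster directed low-diameter decompositions. arXiv:2505.10244, 2025.

[12] S. An and A. Filtser. Directed low diameter decomposition for structured digraphs. arXiv:2606.31560, 2026.

[13] R. Shamir, R. Sharan, and D. Tsur. Cluster graph modification problems. *Discrete Appl. Math.*, 144(1–2), 2004.

[14] R. M. Karp. Reducibility among combinatorial problems. In *Complexity of Computer Computations*, Plenum, 1972.
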